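# How Demanding Can a Committee Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lobbyist informs a committee whose $N$ members can buy further information before voting simultaneously. Akkar (2025) shows that a dictatorship is dominant if the lobbyist's favourite equilibrium is played. I determine how much better a committee can do if its members avoid continuation play that they all find inferior. Suppose members are identical, are biased against the policy, and pay $\lambda$ per unit of mutual information. As $\lambda\to0$, a dictator enacts a bad policy with probability $\exp[-(1+o(1))/\lambda]$. The lowest probability that any voting mechanism can achieve is
$$\exp\Big[-(1+o(1))\,N\log\big(1+\lambda e^{1/\lambda-1}/N\big)\Big],$$
uniformly in $N$. Letting any one member enact the policy attains this rate, provided continuation play maximises the worst-off member's payoff. No member then pays for information, and no good policy is blocked.

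## 1 Introduction

> *A wise man, therefore, proportions his belief to the evidence.*
> David Hume

A lobbyist, in turn, proportions his evidence to the committee. He supplies just enough to make its members stop investigating and approve. A committee is therefore protected by the investigations it would carry out if he supplied less.

Akkar (2025) shows that no voting mechanism offers more protection than the dictatorship of the most-demanding member. His theorem selects the equilibrium that the lobbyist prefers. He observes that there may be other equilibria, in which members investigate because they expect their peers to do so, and leaves open when these arise and what they achieve.

I study his model under a different selection. Once the lobbyist has spoken, members do not play one continuation equilibrium if all of them strictly prefer another. Up to a tie-breaking convention, I call such play *renegotiation-proof*. I ask two questions:

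1. Can a committee now outperform a dictator?
2. If so, by how much?

I answer both for entropy costs, when the price $\lambda$ of information is small relative to the harm from a bad policy. The answer is governed by
$$\Phi_N:=N\log\Big(1+\frac{\lambda e^{1/\lambda-1}}{N}\Big).$$

Fix the prior and the payoffs. Theorem 1 shows that, in any renegotiation-proof equilibrium of any voting mechanism, a bad policy is enacted with probability at least $e^{-(1+o(1))\Phi_N}$.

Theorem 2 attains this rate with a *polyarchy*, in which one member's support suffices to enact the policy. It assumes identical members who lose more from a bad policy than they gain from a good one, and continuation play that is best for the worst-off member. If the gain from a good policy is at most $\lambda/4$, the last assumption is unnecessary: every renegotiation-proof equilibrium has the same outcome, including the one the lobbyist likes best. In both cases, polyarchy beats dictatorship on one of Akkar's three criteria and ties on the other two.

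For fixed $N$, we have $\Phi_N\sim N/\lambda$. So $N$ members raise the dictator's error probability to roughly the $N$th power, although none of them acquires any information. As $N$ grows, $\Phi_N$ rises to $\lambda e^{1/\lambda-1}$. The error of a large committee is thus doubly exponentially small in $1/\lambda$, but adding members cannot drive it to zero.

Three observations explain these results.

*1) In a polyarchy, investigation sustains itself.*

A member's vote matters only when nobody else supports the policy. If her peers investigate, this event is strong evidence that the policy is bad. She may then be in real doubt at a public belief that would leave a dictator entirely convinced. She can also always enact the policy at no cost. So an equilibrium with investigation is never worse for her than approval without it.

*2) The lobbyist pre-empts the investigation.*

In the selected continuation equilibria, an investigation costs him too many good policies relative to the bad ones it lets through. He prefers to supply evidence so strong that no investigation can be sustained.

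*3) Influence is scarce.*

A member's vote is informative only to the extent that it moves the decision. Votes are independent given the state, so their effects share a fixed budget of variance. This limits how much evidence a decision to block can carry, whatever the mechanism. Once the lobbyist's evidence outweighs that limit, every member prefers to approve.

### Contribution and Literature

The model, the dictatorship benchmark and the suggestion of an *encouragement effect* in committees are due to Akkar (2025), who takes the term from Bolton and Harris (1999). I construct such equilibria and find the exact exponential rate of the improvement they allow. I also show that the improvement depends on the cost function. For a family of steeper costs, dictatorship remains asymptotically optimal under renegotiation-proof play (Proposition 3).

Matysková and Montes (2023) show that a sender can restrict himself to pre-empting the learning of a single receiver. Alonso and Câmara (2016) and Bardhi and Guo (2018) study the persuasion of voters who cannot acquire information. Caillaud and Tirole (2007) and Auer (2026) study a sponsor who controls members' access to a fixed investigation technology.

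The term polyarchy is from Sah and Stiglitz (1986), and the inference from being pivotal under unanimous rules is central to Feddersen and Pesendorfer (1998). Persico (2004) and Martinelli (2006) study voting with costly information, and Gomberg and Hoshino (2025) do so with entropy costs. These papers have no lobbyist. I know of no earlier bound of the kind in Theorem 1.

Several tools are borrowed. The optimality conditions for information acquisition are standard (Matějka and McKay, 2015; Caplin, Dean and Leahy, 2022). That independent agents cannot all be influential is the theme of Al-Najjar and Smorodinsky (2000). The exponential moment estimate in Lemma 2 is Bennett's (1962).

### Outline

Section 2 sets out the model. Section 3 proves the lower bound. Section 4 classifies the continuation equilibria of a polyarchy, and Section 5 shows that polyarchy attains the bound. Section 6 discusses the assumptions.

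## 2 The Model

A policy is good with prior probability $p\in(0,1)$. Each of $N$ members gains $u\in(0,1]$ if a good policy is enacted, loses $1$ if a bad one is enacted, and receives $0$ if the policy is blocked. A lobbyist maximises the probability of enactment.

The lobbyist first chooses a public experiment, that is, a distribution of interim beliefs $r$ with mean $p$ (Kamenica and Gentzkow, 2011). Each member then privately chooses a distribution of posteriors $q$ with mean $r$, at cost $C_i=\mathbb E[c(q)]-c(r)$. Members' signals are independent conditional on the state. Unless stated otherwise,
$$c(q)=\lambda\,[\,q\log q+(1-q)\log(1-q)\,].$$

Finally, members vote simultaneously. A *voting mechanism* consists of measurable vote sets and a measurable map $D$ from vote profiles to enactment probabilities. As in Akkar (2025), $D$ attains both $0$ and $1$, and each member has a highest and a lowest vote given the others' votes.

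I write
$$t:=\frac1\lambda,\qquad P:=\frac p{1-p},\qquad R:=\frac r{1-r},\qquad A:=\frac{e^{t-1}}t .$$
Then $\Phi_N=N\log(1+A/N)$. This increases in $N$, so $\Phi_N\ge t-1-\log t$.

### Renegotiation-Proof Equilibria

A *continuation equilibrium* is an equilibrium of the members' game at a given $r$. It is a *rubber stamp* if nobody acquires information and the policy is surely enacted. It is *efficient* if no other continuation equilibrium at $r$ makes every member strictly better off.

**Definition 1.** A perfect Bayesian equilibrium is *renegotiation-proof* if its continuation equilibrium at every $r$ is efficient. It is *egalitarian* if its continuation equilibrium at every $r$ maximises the lowest member payoff. In both cases, a rubber stamp is also allowed at $r\in(0,1)$ if rubber stamps meet the requirement at every belief above $r$.

The last sentence is a tie-breaking convention that lets the lobbyist's problem have a maximum; Section 6 returns to it. Egalitarian equilibria are renegotiation-proof.

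Fix a continuation equilibrium at $r\in(0,1)$. Let $\gamma$ and $\beta$ be the probabilities of blocking a bad and a good policy, respectively, and let $\alpha:=1-\gamma$. Member $i$'s *gain* is her payoff in excess of a rubber stamp, divided by $1-r$:
$$G_i=\gamma-uR\beta-\frac{C_i}{1-r}. \tag{2.1}$$
The lobbyist's payoff is
$$\zeta(r)=r+(1-r)(\alpha-R\beta). \tag{2.2}$$

### The Dictatorship Benchmark

A dictator acquires information exactly when $T_1<R<S_1$, where
$$T_1=\frac{1-e^{-t}}{e^{ut}-1},\qquad S_1=\frac{e^t-1}{1-e^{-ut}}.$$
This is a special case of (4.1) below. Note that
$$uT_1<1,\qquad \frac{e^t-1}{t}\le uS_1\le e^t. \tag{2.3}$$

I use two facts from Akkar (2025, Lemma 1 and Claim 1), neither of which is specific to entropy costs.

First, in a dictatorship nobody pays for information, a good policy is surely enacted, and a bad policy is enacted with probability $\min\{1,P/S_1\}$. The dictator's optimal behaviour is unique, so Definition 1 does not alter this outcome.

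Second, if $R$ is at least every member's upper threshold $S_1$, every mechanism has a rubber stamp. Indeed, fix a vote profile with $D=1$. Any outcome a member obtains by deviating from it is one she could obtain as a dictator at the same cost.

## 3 A Limit on Every Committee

**Theorem 1.** *For every $\varepsilon>0$ there is $\lambda_0>0$ such that the following holds for all $\lambda<\lambda_0$ and all $N$, $u$ and $p$. In every renegotiation-proof equilibrium of every voting mechanism,*
$$\Pr(\text{enact}\mid\text{bad})\ \ge\ \min\big\{1,\ uP\,e^{-(1+\varepsilon)\Phi_N}\big\}.$$
*The bound also holds if members differ, with benefits $u_i\ge u$ and information prices $\lambda_i\ge\lambda$.*

By (2.1), a member can prefer a continuation equilibrium to a rubber stamp only if $\gamma\ge uR\beta$. So the task is to bound $\gamma/\beta$, the likelihood ratio of a decision to block.

Fix a continuation equilibrium at $r\in(0,1)$. Let $\nu_{i0}$ and $\nu_{i1}$ be the laws of member $i$'s vote in the bad and the good state. Write $\mathbb E_0$ and $\operatorname{Var}_0$ for moments in the bad state. Let $g_i(v)$ be the probability that a bad policy is blocked when she votes $v$, so that $\mathbb E_0g_i=\gamma$.

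**Lemma 1.** *Suppose $c$ is twice continuously differentiable on $(0,1)$, with $c''>0$ and infinite slope at both endpoints. For $\rho=q/(1-q)$, define $H(\rho):=qc'(q)-c(q)$. Then, almost surely, member $i$'s posterior odds $\rho_i$ lie in $(0,\infty)$ and*
$$H(\rho_i)+g_i(v_i)=\text{constant}.$$
*Moreover, $\nu_{i0}$ and $\nu_{i1}$ are equivalent, with $d\nu_{i1}/d\nu_{i0}=\rho_i/R$.*

*Proof.* Her payoff from vote $v$ at posterior $q$ is an affine function $f_v(q)$, with $f_v(0)=g_i(v)-1$. Let $\ell$ be a supporting line at $r$ of the concave envelope of $\sup_vf_v-c$. Then $f_v-c\le\ell$ for every $v$, and optimality requires equality at almost every pair $(q,v)$ that she uses.

Equality cannot hold at an endpoint, where $c$ has infinite slope. So $\ell$ is tangent to $f_v-c$ at $q$. Comparing intercepts gives $g_i(v)-1+H(\rho)=\ell(0)$.

Since $dH=qc''(q)\,dq$, the function $H$ is strictly increasing. Her vote therefore determines her posterior, and Bayes' rule gives the last assertion. ∎

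Two further inequalities hold in every mechanism. The variables $g_i(v_i)-\gamma$ are the projections of $1-D$ onto mutually orthogonal subspaces, because votes are independent in the bad state. Bessel's inequality gives
$$\sum_i\operatorname{Var}_0(g_i)\le\operatorname{Var}_0(D)\le\gamma(1-\gamma). \tag{3.1}$$

Next, suppose $\gamma>0$, so that $\beta>0$ by Lemma 1. Apply the data-processing inequality to the decision, and use $(1-\gamma)\log\frac{1-\gamma}{1-\beta}\ge-\gamma$. This gives
$$\log\frac\gamma\beta\le1+\frac1\gamma\sum_i \mathrm{KL}(\nu_{i0}\,\|\,\nu_{i1}). \tag{3.2}$$

**Lemma 2.** *Fix $\varepsilon>0$, and let $t$ be sufficiently large in terms of $\varepsilon$ alone. Suppose members have entropy costs with prices $\lambda_i\ge\lambda$, and $R\ge te^t$. Then every continuation equilibrium with $\gamma>0$ satisfies $\log(\gamma/\beta)\le(1+\varepsilon)\Phi_N$.*

*Proof.* Let $t_i=1/\lambda_i\le t$. For entropy costs, $H(\rho)=\lambda_i\log(1+\rho)$. Lemma 1 and $\mathbb E_0\rho_i=R$ give
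$$Z_i:=\frac{1+\rho_i}{1+R}=\frac{e^{-t_ig_i}}{\mathbb E_0e^{-t_ig_i}}\ge e^{-t},\qquad \frac{\rho_i}{R}=\frac{Z_i-(1-r)}{r}.$$
Since $1-r\le e^{-t}/t$, we have $\rho_i/R\ge(1-1/t)Z_i\ge e^{-t-1}$. Multiplying over members yields
$$\log(\gamma/\beta)\le N(t+1). \tag{3.3}$$

For large committees we need a second bound. Let $\psi(x)=x-1-\log x$ and $\chi(x)=\psi\big((x-1+r)/r\big)$. Both functions vanish at $1$, as do their derivatives. For $x\ge e^{-t}$,
$$\chi''(x)=(x-1+r)^{-2}\le\kappa\,\psi''(x),\qquad \kappa:=(1-1/t)^{-2}.$$
Hence $\chi\le\kappa\psi$ on that range, and
$$\mathrm{KL}(\nu_{i0}\|\nu_{i1})=\mathbb E_0\chi(Z_i)\le\kappa\,\mathbb E_0\psi(Z_i)=\kappa\log\mathbb E_0e^{t_i(\gamma-g_i)}.$$

The variable $\gamma-g_i$ has mean zero and is at most $\gamma$. Because $(e^x-1-x)/x^2$ is increasing,
$$\mathbb E_0e^{t_i(\gamma-g_i)}\le1+\operatorname{Var}_0(g_i)\,\frac{e^{t\gamma}-1-t\gamma}{\gamma^2}.$$
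Combining this with (3.1), (3.2) and the concavity of the logarithm,
$$\log\frac\gamma\beta\le1+\kappa\,\frac N\gamma\log\Big(1+\frac{\gamma W}N\Big),\qquad W:=(1-\gamma)\,\frac{e^{t\gamma}-1-t\gamma}{\gamma^2}. \tag{3.4}$$

There are three cases.

1. Suppose $N\le e^{\sqrt t}$. Then $\Phi_N\ge N(t-1-\log t-\sqrt t)$, so (3.3) suffices.

2. Suppose $\gamma\ge1-t^{-1/4}$. The maximum of $(1-\gamma)e^{t\gamma}$ is $A$, so $W\le A/\gamma^2$. By concavity,
$$\frac N\gamma\log\Big(1+\frac{\gamma W}N\Big)\le\frac N\gamma\log\Big(1+\frac A{\gamma N}\Big)\le\frac{\Phi_N}{\gamma^2}.$$

3. Suppose $N>e^{\sqrt t}$ and $\gamma<1-t^{-1/4}$. Then $W\le t^2e^{t\gamma}/2$ and, for large $t$, $1+A/N\le e^{t-\sqrt t}$. By concavity,
$$\Big(1+\frac AN\Big)^{\gamma}-1\ge\frac{\gamma A}{N}\Big(1+\frac AN\Big)^{\gamma-1}\ge\frac{\gamma e^{t\gamma}}{N}\cdot\frac{e^{t^{1/4}}}{et}\ge\frac{\gamma W}N$$
for large $t$. Hence $\frac N\gamma\log(1+\gamma W/N)\le\Phi_N$.

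In the last two cases (3.4) gives the result, because $\kappa\to1$ and $\Phi_N\to\infty$ uniformly in $N$. ∎

*Proof, Theorem 1.* Take any $r<1$ with $uR>e^{(1+\varepsilon)\Phi_N}$. For large $t$, this implies $uR\ge te^t$. By (2.3), each member's upper threshold is at most $e^t/u$, so a rubber stamp is a continuation equilibrium at $r$.

Renegotiation-proofness then requires $G_i\ge0$ for some member, and so $\gamma\ge uR\beta$. By Lemma 2, this is impossible if $\gamma>0$. Therefore $\gamma=\beta=0$, and the policy is surely enacted at $r$.

If also $r\ge p$, the lobbyist can split the prior between $0$ and $r$ and earn at least $p/r=p+p/R$. His equilibrium payoff is at most $p+(1-p)\Pr(\text{enact}\mid\text{bad})$. So $\Pr(\text{enact}\mid\text{bad})\ge P/R$. Now let $R$ decrease to $\max\{P,\ e^{(1+\varepsilon)\Phi_N}/u\}$. ∎

## 4 Polyarchies

**Definition 2.** In a *polyarchy*, each member either *sponsors* the policy or *abstains*. The policy is enacted if and only if somebody sponsors it.

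From now on, members are identical and $N\ge2$. Consider a member whose peers all abstain with probability $\Delta_0>0$ in the bad state and $\Delta_1>0$ in the good state. Put $a=t\Delta_0$ and $b=ut\Delta_1$.

Her payoffs from the two votes, net of $c$, are strictly concave in her posterior. Their common tangent touches them at beliefs $q<s$ satisfying $s/q=e^b$ and $(1-q)/(1-s)=e^a$. The odds of these beliefs are
$$T=\frac{1-e^{-a}}{e^b-1},\qquad S=\frac{e^a-1}{1-e^{-b}}=Te^{a+b}. \tag{4.1}$$
Her best response is therefore unique. She abstains if $R\le T$ and sponsors if $R\ge S$. Otherwise she is *active*: she learns until her odds reach $T$ or $S$, and votes accordingly.

**Lemma 3.** *Let $r\in(0,1)$.*

1. *Every continuation equilibrium is of one of three kinds. It is a rubber stamp; or all members abstain, which is an equilibrium exactly when $R\le T_1$; or it is* informative*: $n\ge1$ members are active and use the same strategy, while the rest abstain.*
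2. *If $n\ge1$ active members best respond while the rest abstain, the rest also best respond.*
3. *In an informative equilibrium, the lowest gain is that of an active member. It equals*
$$G=\frac{\lambda}{1-r}\Big[r\log\frac rs+(1-r)\log\frac{1-r}{1-s}\Big],\qquad s=\frac S{1+S}. \tag{4.2}$$
*This is positive and, for given $r$, strictly increasing in $S$.*

Thus every member strictly prefers any informative equilibrium to a rubber stamp. The worst-off member prefers the one in which sponsors insist on the most certainty.

*Proof.* If somebody surely sponsors, the policy is enacted and information is worthless, so play is a rubber stamp. If all abstain, each member faces a dictator's problem.

Otherwise, Lemma 1 shows that every member abstains with positive probability in both states. So (4.1) applies, and somebody is active. Let an active member abstain with probability $x_0$ in the bad state and $x_1$ in the good state. Then $\Delta_0=\gamma/x_0$ and $\Delta_1=\beta/x_1$. Bayes' rule and (4.1) give
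$$R\,x_1\big(e^{ut\beta/x_1}-1\big)=x_0\big(1-e^{-t\gamma/x_0}\big), \tag{4.3}$$
$$R\,(1-x_1)\big(1-e^{-ut\beta/x_1}\big)=(1-x_0)\big(e^{t\gamma/x_0}-1\big). \tag{4.4}$$

The numbers $R$, $\beta$ and $\gamma$ are common to all members. The left side of (4.3) strictly decreases in $x_1$, and its right side strictly increases in $x_0$. Both sides of (4.4) are strictly decreasing. So an active member with a larger $x_0$ would have a smaller $x_1$ by (4.3), and a larger $x_1$ by (4.4). All active members must therefore share the same $(x_0,x_1)$. This proves part 1.

The same monotonicity, applied to (4.3), gives $R(e^{ut\beta}-1)\le1-e^{-t\gamma}$. This is the condition $R\le T$ for an abstaining member, which proves part 2.

Sponsoring yields the payoff of a rubber stamp. Evaluating the common tangent at $r$ shows that an active member earns $c(r)-c(s)-c'(s)(r-s)$ more than this. That is (4.2), and it is positive and increasing in $s>r$. Abstaining members obtain the same decision without paying for it. ∎

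Consider an informative equilibrium with $n$ active members. Write
$$m:=n-1,\qquad y:=1-x_0,\qquad z:=x_0/x_1.$$
Then $a=tx_0^m$, $b=utx_1^m$, $\gamma=x_0^n$ and $\beta=x_1^n$. The equilibrium conditions are equivalent to
$$\log\frac{x_1}{1-x_1}+utx_1^m=\log\frac{x_0}{1-x_0}-tx_0^m,\qquad R=Tz. \tag{4.5}$$
Rearranging gives four identities that I use repeatedly:
$$z=1+y\,(e^{a+b}-1),\qquad b=ua\,z^{-m}, \tag{4.6}$$
$$uR=z^n\cdot\frac{1-e^{-a}}a\cdot\frac b{e^b-1},\qquad R\beta=\frac{x_0(1-e^{-a})}{ut}\cdot\frac b{e^b-1}. \tag{4.7}$$

Let $n\ge2$. Each $a\in(0,t)$ determines $x_0=(a/t)^{1/m}$. The first equation in (4.5) then determines $x_1$, and the second determines a value $R=R_n(a)$. The equilibria with $n$ active members at odds $R$ correspond to the solutions of $R_n(a)=R$.

Let $a_+$ be the larger root of $a(t-a)=t$. For $t\ge4$, we have $t-a_+\in(1,2]$, and $t-a_+\to1$ as $t\to\infty$.

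**Lemma 4.** *For all sufficiently large $t$, all $u\in(0,1]$ and all $n\ge2$:*

1. *$R_n$ is continuous, exceeds $T_1$, and tends to $T_1$ as $a\to t$.*
2. *For $d\in[\frac12,2]$, $\ uR_n(t-d)\ge\dfrac1{2t}\Big(1+\dfrac{d\,(e^{t-d}-1)}{(n-1)t}\Big)^n$.*
3. *For $d\in(0,2]$, $\ uR_n(t-d)\le\dfrac2t\Big(\dfrac{6e^t}t\Big)^n$.*
4. *For $a\le2$, $\ uR_n(a)\le t^{108}$.*
5. *For $a<a_+$, $\ R_n(a)<R_n(a_+)$.*

*Proof.* Since $x_0^m=a/t$, we have
$$y\le1-a/t\le my\le\log(t/a).$$

1. Continuity follows from (4.5). As $z>1$ and $b<ua$, we have $R>T>(1-e^{-a})/(e^{ua}-1)\ge T_1$. As $a\to t$, both $x_0$ and $x_1$ tend to $1$, so $R\to T_1$.

2. By (4.6), $z\ge1+d(e^{t-d}-1)/(mt)$. Hence $z^m\ge e^t/t^2$ and $b\le t^3e^{-t}$. Then (4.7) gives $uR\ge z^n/(2t)$.

3. If $b\le1$, then $z\le1+2e^{t+1}/t$. If $b>1$, then $z\le z^m=ua/b<t$. Either way $z\le6e^t/t$, and (4.7) gives $uR\le z^n/a\le2z^n/t$.

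4. On $(0,2]$, we have $e^{a+b}-1\le e^{2a}-1\le27a$. So
$$\log(uR)\le n\log z\le54\,my\,a\le54\,a\log(t/a)\le108\log t.$$

5. The right side of the first equation in (4.5) has derivative $(1-mya)/(x_0y)$ in $x_0$. On $[2,a_+]$, we have $mya\ge a(t-a)/t\ge1$. So $x_1$ and $b$ weakly fall as $a$ rises over this interval. It follows that $R_n=x_0(1-e^{-a})/[x_1(e^b-1)]$ strictly increases there. For $a\le2$, compare part 4 with $uR_n(a_+)\ge e^t/(2t^3)$, which follows from the proof of part 2. ∎

To illustrate, take $\lambda=1/10$ and $u=1/2$. A dictator stops investigating at odds of about $2\times10^4$. Five members have an informative equilibrium at odds $R_5(9)\approx9\times10^{10}$.

The last lemma ranks informative equilibria.

**Lemma 5.** *Consider two informative equilibria at the same $R$, with $2\le n\le n'$ and $a<a'$. Then $S<S'$.*

*Proof.* By (4.5) and (4.6), both satisfy
$$\log R=\log(1-e^{-a})-\log(e^b-1)+\frac1m\log\frac{ua}b.$$
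The right side strictly decreases in $b$, from $+\infty$ to $-\infty$. So the equation defines $b$, and hence $S$, as a function of $(a,m)$.

Start from the first equilibrium, where $b<ua$. Raising $m$ to $n'-1$ weakly lowers $b$, and so weakly raises $S$. Now hold $m$ fixed and raise $a$. Implicit differentiation gives
$$\frac{d\log b}{d\log a}=\frac{a/(e^a-1)+1/m}{b/(1-e^{-b})+1/m}\in(0,1),$$
and therefore
$$\frac{d\log S}{d\log a}=\frac a{1-e^{-a}}-\frac b{e^b-1}\cdot\frac{d\log b}{d\log a}>0.\qquad∎$$

## 5 A Demanding Polyarchy

Define the polyarchy's *standard of proof* as
$$\bar R:=\max_{2\le n\le N}\ \max_{0<a<t}R_n(a),\qquad \bar q:=\frac{\bar R}{1+\bar R}.$$
The maximum exists by parts 1 and 5 of Lemma 4.

**Theorem 2.** *Fix $\bar u\in(0,1)$ and $\varepsilon>0$. There is $\lambda_0>0$ such that the following holds for all $\lambda<\lambda_0$, all $u\in(0,\bar u]$, and every polyarchy of $N\ge2$ identical members.*

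1. *The standard of proof satisfies $\bar R>S_1$ and $\ |\log(u\bar R)-\Phi_N|\le\varepsilon\Phi_N$.*
2. *If $p<\bar q$, an egalitarian equilibrium exists. In every such equilibrium, no member pays for information, a good policy is surely enacted, and a bad policy is enacted with probability $P/\bar R$. This probability is strictly lower than under a dictatorship.*
3. *If $p<\bar q$ and $u\le\lambda/4$, every renegotiation-proof equilibrium has this outcome.*

Lemmas 3 and 4 already show that the committee refuses to rubber-stamp below $\bar q$. That alone is not enough, because the lobbyist might prefer to provoke an investigation and profit from its mistakes. The proof rules this out.

*Proof, Theorem 2.* Throughout, $t$ is large in terms of $\bar u$ and $\varepsilon$ only.

By Lemma 4(2), $u\bar R\ge uR_2(t-1)>te^t$. With (2.3), this gives $\bar R>S_1$. The same part of the lemma, with $n=N$, gives
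$$\log(u\bar R)\ge N\log\Big(1+\frac{(1-e^{1-t})A}{N}\Big)-\log 2t\ge(1-e^{1-t})\,\Phi_N-\log2t.$$
At $\bar R$ there is an informative equilibrium. Its gains are positive, so $u\bar R<\gamma/\beta$, and Lemma 2 supplies the matching upper bound. This proves part 1.

By the intermediate value theorem, informative equilibria exist exactly when $T_1<R\le\bar R$. Likewise, if $R>T_1$ and $uR\le e^{t+1}$, there is one with two active members and $a\ge t-1$. I call it a *pair equilibrium* and mark its variables with primes.

The main step is to show that the selected informative equilibria satisfy
$$\alpha-R\beta<R/\bar R. \tag{5.1}$$

**Claim 1.** *For $R\in(T_1,\bar R]$, some continuation equilibrium maximises the lowest payoff, and every such equilibrium satisfies (5.1).*

*Proof.* By Lemma 3, the maximisers are the informative equilibria with the highest $S$. For each $n\ge2$, the equation $R_n(a)=R$ has a largest solution if it has any. By Lemma 5, that solution has a higher $S$ than all others with the same $n$. There are thus finitely many candidates, and a maximiser exists.

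Take a maximiser. If $\alpha<R\beta$ we are done, so suppose $\alpha\ge R\beta$.

*Step 1: at least two members are active.* Suppose $n=1$. Then $\alpha=y$ and $R\beta=T_1(1-y)$, so
$$y\ge\frac{T_1}{1+T_1}\ge\frac{e^{-\bar ut}}2 .$$
Bayes' rule gives $R=S_1y/(1-x_1)\ge S_1y$. By (2.3), $uR\ge e^{(1-\bar u)t}/(4t)$.

Since $T_1<R<S_1$, a pair equilibrium exists. By (4.7), it has $z'^2\ge a'uR\ge e^{(1-\bar u)t}/8$. Then (4.1) and (4.6) give
$$uS'\ge\frac{u\,(e^{a'}-1)}{b'}=\frac{z'(e^{a'}-1)}{a'}>e^t\ge uS_1.$$
This contradicts maximality.

So $n\ge2$, and $a$ is the largest solution of $R_n(a)=R$. Parts 1 and 5 of Lemma 4 imply $a\ge a_+$. Hence $d:=t-a\le1+o(1)$ and $x_0(1-e^{-a})=1-o(1)$. Moreover,
$$\alpha=1-(1-d/t)^{n/m}\le\frac{nd}{mt}\le\frac4t. \tag{5.2}$$

*Step 2: $b\le1/t$.* Otherwise, (4.6) gives $my(e^a-1)\le z^m=ua/b<t^2$. So
$$\alpha\le ny\le\frac{2t^2}{e^{t-2}-1}.$$
But $b/(e^b-1)\ge e^{-b}\ge e^{-\bar ut}$, so (4.7) gives $R\beta\ge e^{-\bar ut}/(2t)$. Since $\bar u<1$, this contradicts $\alpha\ge R\beta$.

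*Step 3: few members are active.* Fix $\theta\in(1,1/\bar u)$. Step 2 and (4.7) give
$$\alpha\ge R\beta\ge\frac{1-o(1)}{\bar ut}>\frac\theta t.$$
By (5.2), $nd/(n-1)>\theta$. It follows that $d>1/2$. As $d\le1+o(1)$, it also follows that $n\le n_0$, for a constant $n_0$ that depends only on $\bar u$.

*Step 4: conclusion.* Suppose $n<N$. Since $n\le n_0$, parts 2 and 3 of Lemma 4 give $R<R_{n+1}(t-\frac12)$. So at $R$ there is an equilibrium with $n+1$ active members whose value of $a$ exceeds $t-\frac12>t-d$. By Lemma 5, this contradicts maximality.

Hence $n=N\le n_0$. Parts 2, 3 and 5 of Lemma 4 now give
$$uR\ge\frac1{2t}\Big(\frac{e^{t-2}-1}{2Nt}\Big)^N,\qquad u\bar R\le\frac2t\Big(\frac{6e^t}t\Big)^N.$$
So $R/\bar R$ is bounded below by a positive constant that depends only on $n_0$. Since $\alpha\le4/t$, (5.1) holds. ∎

**Claim 2.** *If $u\le\lambda/4$ and $R\in(T_1,\bar R]$, every efficient continuation equilibrium satisfies $\alpha<R\beta$, and hence (5.1).*

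*Proof.* By Lemma 3, an efficient equilibrium is informative. Suppose that it has $\alpha\ge R\beta$. Since $b\le ut\le1/4$, (4.7) gives
$$1\ge R\beta\ge\frac{x_0(1-e^{-a})}{e^{ut}-1}\ge3x_0(1-e^{-a}).$$
So either $a\le2$ or $x_0\le2/5$.

If $a\le2$, then $n\ge2$ and $\gamma\le2/t$, and Lemma 4(4) gives $uR\le t^{108}$. If $x_0\le2/5$, then $\gamma\le2/5$, and
$$\log(uR)\le n\log z\le n(a+b)\le(t+1)\,nx_0^{n-1}\le t+1.$$
In both cases, every member's gain is at most $2/5$, and $uR\le e^{t+1}$.

A pair equilibrium therefore exists at $R$. By (4.7), it has $z'^2\le2te^{t+1}$. Also, $S'/R=e^{a'+b'}/z'$ and $R>T_1>1$. Using $r\log(r/s')\ge r\log r\ge-(1-r)$ in (4.2), every member's gain in it is at least
$$\frac1t\Big[\log\frac{1+S'}{1+R}-1\Big]\ge\frac1t\Big[\log\frac{e^{t-1}}{2z'}-1\Big]\ge\frac12-o(1).$$
This exceeds $2/5$, which contradicts efficiency. ∎

It remains to solve the lobbyist's problem. Take egalitarian continuation play or, if $u\le\lambda/4$, any renegotiation-proof continuation play. Note that $r/\bar q=r+(1-r)R/\bar R$.

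- At $r=0$, efficient play blocks the policy, so $\zeta(0)=0$.
- If $0<R\le T_1$, universal abstention has gain $1-uR>0$, and the only alternative is a rubber stamp. So $\zeta(r)=0$.
- If $T_1<R\le\bar R$, the claims and (2.2) give $\zeta(r)<r/\bar q$. The only exception is the rubber stamp that Definition 1 allows at $r=\bar q$.
- If $r>\bar q$, selected play is a rubber stamp, and $\zeta(r)=1<r/\bar q$.

Thus $\zeta(r)\le r/\bar q$ everywhere. Equality holds only at $0$, and at $\bar q$ if a rubber stamp is played there. So no experiment earns more than $p/\bar q$.

The lobbyist can approach $p/\bar q$ by splitting the prior between $0$ and a belief just above $\bar q$. In any equilibrium he must therefore earn $p/\bar q$. This requires that he split the prior between $0$ and $\bar q$, and that a rubber stamp follow at $\bar q$. Conversely, these choices form an equilibrium when combined with egalitarian play at all other beliefs.

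Nobody acquires information at either belief. A good policy always leads to $\bar q$, and a bad one does so with probability $P/\bar R<\min\{1,P/S_1\}$. ∎

## 6 Discussion

### Equilibrium Selection

Theorem 2 is consistent with Akkar's theorem. In a polyarchy, it is always a continuation equilibrium for everyone to sponsor, and the lobbyist-preferred selection picks it. Below $\bar q$, however, every member strictly prefers another continuation equilibrium.

Theorem 1 needs some refinement as well. Under unanimity with $N\ge2$, everyone can vote against the policy at every $r<1$, which forces full disclosure. Renegotiation-proofness removes this threat.

The tie-breaking convention in Definition 1 is used on the equilibrium path, at $\bar q$. It serves only to make the lobbyist's supremum attainable. Without it, he approaches the same payoff and outcome using beliefs just above $\bar q$, where every continuation equilibrium is a rubber stamp.

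### Limits of the Construction

The lower bound allows members to differ, but the construction uses identical members. For $u>\lambda/4$, it also uses the egalitarian selection. I do not know whether, for fixed $u$ and $\lambda\to0$, some mechanism attains the rate $\Phi_N$ in all of its renegotiation-proof equilibria. Both theorems identify the leading term of the logarithm of the error probability. They do not show that polyarchy is exactly optimal at a given $\lambda$.

### The Members' Information Costs

Entropy is the case $k=1$ of the family
$$c''(q)=\lambda\,[q(1-q)]^{-k},$$
where $c$ may be infinite at the endpoints. The case $k=2$ is the cost of sequential sampling in Morris and Strack (2019). For every $k>1$, Akkar's conclusion survives the change of selection almost intact.

**Proposition 3.** *Fix $k>1$, $u\in(0,1]$ and $\varepsilon>0$, and let members be identical. For all sufficiently small $\lambda$, the following holds for every $N$ and $p$. In every renegotiation-proof equilibrium of every voting mechanism, a bad policy is enacted at least $1/(1+\varepsilon)$ times as often as under a dictatorship.*

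*Proof.* Normalise $H$ from Lemma 1 so that $H(1)=0$. Then $H=\lambda\hat H$, where $\hat H'(\rho)=\rho^{1-k}(1+\rho)^{2k-3}$. As $\rho\to\infty$,
$$\hat H(\rho)\sim\frac{\rho^{k-1}}{k-1},\qquad \rho\hat H'(\rho)\sim(k-1)\hat H(\rho). \tag{6.1}$$

Let $T<1/u<S$ now denote the dictator's threshold odds under this cost. Comparing the intercepts and slopes of her common tangent gives
$$H(S)-H(T)=1,\qquad \int_T^S\frac{dH(\rho)}\rho=u.$$
For any $\delta\in(0,1)$, the second equation implies $H(\delta)-\delta u\le H(T)\le H(1/u)$. So $H(T)\to0$ as $\lambda\to0$. Hence $H(S)\to1$ and $S\to\infty$.

Let $h:=\frac12[(1+\varepsilon)^{k-1}-1]$, and consider any continuation equilibrium at odds $R\ge(1+\varepsilon)S$. For small $\lambda$, (6.1) gives $H(R)\ge1+h$. Each member has $\rho_i\ge R$ with positive probability. So Lemma 1 implies that $H(\rho_i)\ge h$ almost surely.

For small $\lambda$, (6.1) also gives $\rho H'(\rho)\ge(k-1)h/2=:1/L$ wherever $H\ge h$. By Lemma 1, $Y_i:=\log(\rho_i/R)$ is therefore an $L$-Lipschitz function of $g_i$. In particular, $|Y_i-\mathbb E_0Y_i|\le L$. Since $\mathbb E_0e^{Y_i}=1$,
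$$\mathrm{KL}(\nu_{i0}\|\nu_{i1})=\log\mathbb E_0e^{Y_i-\mathbb E_0Y_i}\le e^L\operatorname{Var}_0(Y_i)\le L^2e^L\operatorname{Var}_0(g_i).$$

By (3.1) and (3.2), $\log(\gamma/\beta)\le1+L^2e^L$ whenever $\gamma>0$. This bound depends on neither $\lambda$ nor $N$, whereas $uR\ge uS\to\infty$. As in the proof of Theorem 1, renegotiation-proof play must then surely enact the policy at $R$. The same argument about the lobbyist gives
$$\Pr(\text{enact}\mid\text{bad})\ge\min\Big\{1,\frac P{(1+\varepsilon)S}\Big\}\ge\frac{\min\{1,P/S\}}{1+\varepsilon}.\qquad∎$$

With entropy costs, a given influence on the decision buys roughly the same likelihood ratio however confident the committee already is. With the steeper costs, the likelihood ratio it buys shrinks as confidence grows, and the encouragement effect dies out just beyond the dictator's threshold.

## References

Akkar, D. C. (2025). Optimally dictatorial committees. arXiv:2507.21699.

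Al-Najjar, N. I. and R. Smorodinsky (2000). Pivotal players and the characterization of influence. *Journal of Economic Theory* 92.

Alonso, R. and O. Câmara (2016). Persuading voters. *American Economic Review* 106.

Auer, J. (2026). Optimal bandwagons: Consensus building with public pressure. arXiv:2612.24564.

Bardhi, A. and Y. Guo (2018). Modes of persuasion toward unanimous consent. *Theoretical Economics* 13.

Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association* 57.

Bolton, P. and C. Harris (1999). Strategic experimentation. *Econometrica* 67.

Caillaud, B. and J. Tirole (2007). Consensus building: How to persuade a group. *American Economic Review* 97.

Caplin, A., M. Dean and J. Leahy (2022). Rationally inattentive behavior: Characterizing and generalizing Shannon entropy. *Journal of Political Economy* 130.

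Feddersen, T. and W. Pesendorfer (1998). Convicting the innocent: The inferiority of unanimous jury verdicts under strategic voting. *American Political Science Review* 92.

Gomberg, A. and T. Hoshino (2025). Elections with opinion polls: Information acquisition and aggregation. Working paper.

Hume, D. (1748). *An Enquiry Concerning Human Understanding*, Section X.

Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101.

Martinelli, C. (2006). Would rational voters acquire costly information? *Journal of Economic Theory* 129.

Matějka, F. and A. McKay (2015). Rational inattention to discrete choices: A new foundation for the multinomial logit model. *American Economic Review* 105.

Matysková, L. and A. Montes (2023). Bayesian persuasion with costly information acquisition. *Journal of Economic Theory* 211.

Morris, S. and P. Strack (2019). The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper.

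Persico, N. (2004). Committee design with endogenous information. *Review of Economic Studies* 71.

Sah, R. K. and J. E. Stiglitz (1986). The architecture of economic systems: Hierarchies and polyarchies. *American Economic Review* 76.
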